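# Estimating the Minimum Mean Squared Error Under Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract** Suppose that labels $Y_i=m(\mathbf X_i)+\varepsilon_i$ arrive one by one, that $m$ has Hölder smoothness $s$ on the $d$-dimensional cube, and that each feature vector may depend on the earlier data in an unknown way. We determine how fast the minimum mean squared error can be estimated. If the conditional law of each feature vector dominates a fixed fraction of the uniform distribution, then the minimax rate is $n^{-1/2}+n^{-2s(d+2s)/(d(d+4s))}$, up to a logarithmic factor in the second term. Thus the rate $n^{-1/2}$ is attainable if and only if $s\ge d/\sqrt8$, whereas for independent data the threshold is $d/4$. The lower bound holds for stationary ergodic data with Gaussian errors of constant variance. With no condition on the features the threshold is $d/2$, and below it the minimum mean squared error is as hard to estimate as $m$ itself.

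## 1 Introduction

We observe data $D_n=((\mathbf X_1,Y_1),\dots,(\mathbf X_n,Y_n))$ with feature vectors in $[0,1)^d$ and real labels. If the pairs are independent copies of $(\mathbf X,Y)$, then the best predictor is the regression function $m(\mathbf x)=\mathbf E\{Y\mid\mathbf X=\mathbf x\}$. Its error
$$L^*=\mathbf E\{(Y-m(\mathbf X))^2\}$$
is the minimum mean squared error, or residual variance.

The number $L^*$ can be estimated more accurately than $m$. For Lipschitz continuous $m$, the optimal squared $L_2$ error of a regression estimate has order $n^{-2/(d+2)}$ [9]. In contrast, for bounded $Y$ and $d\ge3$, the nearest neighbour estimates of Devroye et al. [6] and Liitiäinen et al. [13] satisfy
$$\mathbf E\{|L_n-L^*|\}\le c_1n^{-1/2}+c_2n^{-2/d}.$$
Devroye, Ferrario, Györfi and Walk [4] obtained this order for a simpler estimate, under conditions on the density of $\mathbf X$; see also [5]. They also proved the strong universal consistency of the recursive estimate
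$$\frac1n\sum_{i=1}^nY_i(Y_i-Y_{i,i,1}),$$
where $Y_{i,i,1}$ is the label of the nearest earlier neighbour of $\mathbf X_i$. Their proof splits off a martingale, and then uses the fact that an inconsistent regression estimate may still converge when integrated against test functions.

For smoothness $s$ and a density bounded away from zero and infinity, the order $n^{-1/2}+n^{-2s/d}$ is attainable up to logarithmic factors (McClean et al. [14]). The order $n^{-1/2}$ is impossible for $s<d/4$ (Robins et al. [16]). For constant conditional variance, see Shen et al. [17], Dobriban et al. [7], and Aronow and Lopatto [1].

All these results assume independence. But in sequentially collected data, for which recursive estimates are intended, the features often react to earlier labels. This happens in adaptive experiments, in recommendation systems and in closed-loop control. Such feedback does not change the rate of least squares regression at the observed points. We ask whether $L^*$ remains easier to estimate than $m$.

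We use a nonparametric form of the stochastic regression model of Lai and Wei [11]. Fix $s>0$ and $C>0$, and put $\ell=\lceil s\rceil-1$. Let $\mathcal H$ consist of the functions whose partial derivatives of order at most $\ell$ are bounded by $C$, and whose derivatives of order $\ell$ are Hölder continuous with exponent $s-\ell$ and constant $C$. Let $\mathcal F_i$ be generated by the first $i$ pairs, and let $\lambda$ be the uniform distribution on the cube. For $0\le\kappa<1$, denote by $\mathcal P(\kappa)$ the set of all processes with the following two properties.

(i) For some $m\in\mathcal H$, the errors $\varepsilon_i=Y_i-m(\mathbf X_i)$ satisfy $\mathbf E\{e^{u\varepsilon_i}\mid\mathcal F_{i-1},\mathbf X_i\}\le e^{u^2/2}$ for all real $u$. In particular, they are conditionally centred.

(ii) $\mathbf P\{\mathbf X_i\in A\mid\mathcal F_{i-1}\}\ge\kappa\lambda(A)$ for all Borel sets $A$.

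Condition (ii) says that a fraction $\kappa$ of the sampling is exploration. Otherwise the rule producing the features is unknown. It may depend on $m$, just as the distribution of $\mathbf X$ may in the independent case. The quantity to be estimated and the minimax risk are
$$L_n^*=\frac1n\sum_{i=1}^n\mathbf E\{\varepsilon_i^2\mid\mathcal F_{i-1},\mathbf X_i\},\qquad R_n(\kappa)=\inf_{L_n}\sup_{\mathcal P(\kappa)}\mathbf E\{|L_n-L_n^*|\}.$$
For constant conditional variance, $L_n^*=L^*$. For stationary ergodic data $L_n^*\to L^*$ a.s., and for independent data $\mathbf E\{|L_n^*-L^*|\}=O(n^{-1/2})$.

In this paper we prove that, for $0<\kappa<1$ and large $n$,
$$c_1\left(n^{-1/2}+\frac{n^{-\rho}}{(\ln n)^{b}}\right)\le R_n(\kappa)\le c_2\left(n^{-1/2}+n^{-\rho}\right),\qquad\rho=\frac{2s(d+2s)}{d(d+4s)},\tag{1}$$
where $b=b(s,d)$. We do not determine the exact logarithmic factor. We also find $R_n(0)$ up to constants. The three situations compare as follows.

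| Data | Exponent of the nonparametric term | Threshold for $n^{-1/2}$ | Rate for $s=1$, $d=4$ |
|---|---|---|---|
| independent (known upper bound) | $2s/d$ | $s=d/4$ | $n^{-1/2}$ |
| feedback, $0<\kappa<1$ | $\rho$ | $s=d/\sqrt8$ | $n^{-3/8}$ |
| feedback, $\kappa=0$ | $2s/(d+2s)$ | $s=d/2$ | $n^{-1/3}$ |

By polarization, the same rates hold for the expected conditional covariance of two labels whose regression functions lie in $\mathcal H$.

For adaptively chosen features, Durand et al. [8] gave confidence bounds for the noise variance in kernel regression, and Lattimore [12] showed that adaptivity makes linear functionals harder to estimate in linear and kernel models. We know of no earlier determination of the minimax rate for the residual variance under feedback.

Below, $c$ and the constants implied by $\lesssim$ and $\asymp$ are positive and depend only on $s,d,C,\kappa$. We write $\alpha=s/d$, so that $\rho=2\alpha(1+2\alpha)/(1+4\alpha)$.

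## 2 Rate of Convergence

The estimate averages products of two residuals, as in Liitiäinen et al. [13] and Newey and Robins [15]. Feedback imposes two requirements. The regression estimates are built from *later* data than the residuals. Moreover, the weight of each label is fixed before that label is seen. Deshpande et al. [3] used such weights, chosen to reduce a running remainder, in adaptive linear models. We construct them by Kaczmarz projections on a sequence of coarsening partitions.

Assume that $\alpha\le3/8$. Let $B_0,B_1,B_2$ be consecutive blocks of $N\ge16$ time indices each. Put
$$\delta=N^{-\alpha},\qquad v=N^{-\alpha/(1+4\alpha)},\qquad\gamma=\sqrt{\delta v}=N^{-\rho/2},\qquad M=\lceil\gamma^{-2}\ln N\rceil.$$
Then $N^{-1/2}\le\delta\le\gamma\le v$. Let $J$ and $j_0$ be the largest integers with $2^{Jd}\le N$ and $k:=2^{j_0d}\le Nv^2$. Thus $2^{-Js}\asymp\delta$ and $2^{-j_0s}\asymp\gamma$.

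The dyadic cubes of side $2^{-j}$ are called cubes of level $j$, and the $k$ cubes of level $j_0$ are called cells. Let $\Pi_j$ be the orthogonal projection in $L_2(\lambda)$ onto the functions that are polynomials of degree at most $\ell$ on each cube of level $j$. Let $K_j$ be its kernel. By scaling and Taylor's formula,
$$2^{jd}\le K_j(\mathbf x,\mathbf x)\le c_02^{jd},\qquad\|m-\Pi_jm\|_\infty\lesssim2^{-js}.\tag{2}$$
On each cell choose an orthogonal basis of these polynomials, normalized by $k\int\phi^2d\lambda=1$ and extended by zero. Then $|\phi|\lesssim1$ and
$$\bar m:=\Pi_{j_0}m=\sum_\phi\theta_\phi\phi,\qquad\theta_\phi=k\int\phi m\,d\lambda.$$

From a block $B\in\{B_1,B_2\}$ we estimate each $\theta_\phi$ as follows. Divide an initial part of $B$ into consecutive phases $j=J,J-1,\dots,j_0$ of lengths $N_j=\lfloor N2^{-(J-j)/2}/4\rfloor$. These lengths sum to less than $N$. Start with the function $W=k\phi$, and at the beginning of phase $j$ replace $W$ by $\Pi_jW$. Suppose that during this phase $\mathbf X_i$ falls into the cube $A$ of level $j$. Call $\mathbf X_i$ *useful* if
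$$W(\mathbf X_i)^2\ge\frac1{2\lambda(A)}\int_AW^2d\lambda.$$
In that case put
$$a_i=\frac{W(\mathbf X_i)}{K_j(\mathbf X_i,\mathbf X_i)}$$
and replace $W$ by $W-a_iK_j(\mathbf X_i,\cdot)$. For all other $i$ put $a_i=0$. Set $\hat\theta_\phi=\sum_{i\in B}a_iY_i$. Let $m_1$ and $m_2$ be the functions $\sum_\phi\hat\theta_\phi\phi$ obtained from $B_1$ and $B_2$.

Cells that are visited very often are treated separately. For $i\in B_0$, let $I_i$ be the indicator that $\mathbf X_i$ is one of the first $M$ points of $B_0$ in its cell. By rounding Taylor coefficients, choose for each cell at most $N^c$ polynomials such that every member of $\mathcal H$ is within $c\gamma$ of one of them on that cell. Let $\mathcal G$ consist of the functions that equal such a polynomial on each of at most $N/M$ cells and vanish elsewhere. Put
$$T=\sum_{i\in B_0}I_i(Y_i-m_1(\mathbf X_i))(Y_i-m_2(\mathbf X_i))+\min_{g\in\mathcal G}\sum_{i\in B_0}(1-I_i)(Y_i-g(\mathbf X_i))^2.\tag{3}$$

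Finally, go through $1,\dots,n$ in order. While the number $t$ of remaining indices is at least 48, take the next three blocks of length $N=\lfloor t/3\rfloor$, compute $T$, and remove $B_0$ only. The estimate $L_n$ is the sum of these values of $T$, divided by $n$. It does not depend on $\kappa$. If $s>3d/8$, then $\mathcal H$ is contained in a ball of smoothness $3d/8$, and we use the estimate for that ball.

**Theorem 1.** *Let $\kappa>0$. If $s\le3d/8$, then uniformly over $\mathcal P(\kappa)$,*
$$\mathbf E\left\{\left|L_n-\frac1n\sum_{i=1}^n\varepsilon_i^2\right|\right\}\lesssim n^{-\rho}.\tag{4}$$
*For every $s>0$, uniformly over $\mathcal P(\kappa)$,*
$$\mathbf E\{|L_n-L_n^*|\}\lesssim n^{-1/2}+n^{-\rho}.$$

Observe that $\rho\ge1/2$ if and only if $8\alpha^2\ge1$, and that $\rho=21/40$ for $\alpha=3/8$. Hence for $s>d/\sqrt8$ the left-hand side of (4) is $o(n^{-1/2})$. If in addition the errors are i.i.d. and independent of the past and of the current feature, then $\sqrt n(L_n-L^*)$ is asymptotically normal with variance $\mathbf{Var}(\varepsilon_1^2)$, as if $m$ were known.

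*Proof.* The second assertion follows from (4), because $\frac1n\sum\varepsilon_i^2-L_n^*$ is an average of martingale differences with bounded variances. For (4) it suffices to show that
$$\mathbf E\left\{\left|T-\sum_{i\in B_0}\varepsilon_i^2\right|\right\}\lesssim N\gamma^2=N^{1-\rho}.\tag{5}$$
Indeed, $\rho<1$, each step multiplies $t$ by at most $4/5$, and fewer than 48 indices are left over.

We need two lemmas. The first is a standard bound for least squares.

**Lemma 1.** *Assume (i). For $N$ time indices $i$, let $\chi_i\in\{0,1\}$ be determined by $\mathcal F_{i-1}$ and $\mathbf X_i$. Let $\mathcal G$ be a fixed finite class which, for each realization, contains a $g$ with $\chi_i|g(\mathbf X_i)-m(\mathbf X_i)|\le\beta$ for all $i$. Then*
$$\mathbf E\left\{\left|\min_{g\in\mathcal G}\sum_i\chi_i(Y_i-g(\mathbf X_i))^2-\sum_i\chi_i\varepsilon_i^2\right|\right\}\le2N\beta^2+2\ln(1+2|\mathcal G|).$$

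*Proof.* Put $S_g=\sum\chi_i\varepsilon_i(g-m)(\mathbf X_i)$ and $V_g=\sum\chi_i(g-m)(\mathbf X_i)^2$. The difference in question equals $\min_g(V_g-2S_g)$. By (i), $\mathbf E\{e^{\pm S_g-V_g/2}\}\le1$. Thus, by Jensen's inequality, $Z=\max_g(|S_g|-V_g/2)_+$ has mean at most $\ln(1+2|\mathcal G|)$. Now use $-2Z\le V_g-2S_g\le2V_g+2Z$. □

The second lemma is a quantitative counterpart, under feedback, of the weak convergence used in [4].

**Lemma 2.** *Let $\mathbf E'$ denote conditional expectation given the data preceding $B$, and put $\Delta_\phi=\hat\theta_\phi-\theta_\phi$. Then $\mathbf E'\{\Delta_\phi^2\}\lesssim v^2$. For every vector $\mathbf u=(u_\phi)$ determined by the data preceding $B$,*
$$\mathbf E'\{|\langle\mathbf u,\Delta\rangle|\}\lesssim\delta\|\mathbf u\|_1+v\|\mathbf u\|_2.$$

*Proof.* Fix $\phi$, and let $Q$ be its cell. The function $W$ always vanishes outside $Q$, so $a_i=0$ unless $\mathbf X_i\in Q$. Consider phase $j$ and a cube $A$ of level $j$. A useful point in $A$ decreases $\int_AW^2d\lambda$ by
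$$a_i^2K_j(\mathbf X_i,\mathbf X_i)=\frac{W(\mathbf X_i)^2}{K_j(\mathbf X_i,\mathbf X_i)}\ge\frac1{2c_0}\int_AW^2d\lambda.\tag{6}$$
By (2), $W^2\le c_0\lambda(A)^{-1}\int_AW^2d\lambda$ on $A$. Therefore the useful points fill at least a fraction $1/(2c_0)$ of $A$. By (ii), each step of phase $j$ multiplies $\|W\|_2^2$, in conditional expectation, by at most $1-\kappa2^{-jd}/(4c_0^2)$.

Let $w_j$ be the value of $k^{-1/2}\|W\|_2$ at the end of phase $j$, and let $w_{J+1}=1$ be its initial value. This quantity never increases, and it dominates $\int|W|d\lambda$. Since $N_j2^{-jd}\ge2^{(J-j)/2}/8$,
$$\mathbf E'\{w_j^2\}\le\exp(-c2^{(J-j)/2}),\qquad j_0\le j\le J.\tag{7}$$
Summing the decrements (6) gives
$$\sum_{i\text{ in phase }j}a_i^2\le2^{-jd}k\,w_{j+1}^2.\tag{8}$$
Moreover, $a_i^2\le\lambda(A)\int_AW^2d\lambda$, and by (6) this bound decreases geometrically along the useful points in $A$. Summing over the cubes $A\subset Q$ and applying the Cauchy–Schwarz inequality, we get
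$$\sum_{i\text{ in phase }j}|a_i|\lesssim w_{j+1}.\tag{9}$$

Now follow the number $\int Wm\,d\lambda$. It starts at $\theta_\phi$. The projection that opens phase $j$ subtracts $\int W(m-\Pi_jm)d\lambda$ from it, and a useful point subtracts $a_i(\Pi_jm)(\mathbf X_i)$. Its final absolute value is at most $Cw_{j_0}$. By (2) and (9), the bias $b_\phi=\sum_ia_im(\mathbf X_i)-\theta_\phi$ satisfies
$$|b_\phi|\lesssim\sum_{j=j_0}^J2^{-js}w_{j+1}+w_{j_0}.$$
Note that $2^{(J-j_0)d}\ge2^{-d}v^{-2}$ grows like a power of $N$. Thus (7) and (8) imply
$$\mathbf E'\{b_\phi^2\}\lesssim\delta^2,\qquad\mathbf E'\left\{\sum_ia_i^2\right\}\lesssim k2^{-Jd}\lesssim v^2.$$

Write $a_{i,\phi}$ for the weights belonging to $\phi$, so that $\Delta_\phi=b_\phi+\sum_ia_{i,\phi}\varepsilon_i$. Each $a_{i,\phi}$ is determined by $\mathcal F_{i-1}$ and $\mathbf X_i$, and for each $i$ only a bounded number of them are nonzero. By orthogonality of martingale differences,
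$$\mathbf E'\left\{\left(\sum_i\varepsilon_i\sum_\phi u_\phi a_{i,\phi}\right)^2\right\}\lesssim\sum_\phi u_\phi^2\,\mathbf E'\left\{\sum_ia_{i,\phi}^2\right\}\lesssim v^2\|\mathbf u\|_2^2.$$
Since $\delta\le v$, both assertions follow. □

*Proof of (5).* At most $N/M$ cells contain a point with $I_i=0$, and
$$\ln(1+2|\mathcal G|)\lesssim1+(N/M)\ln N\lesssim N\gamma^2.$$
By Lemma 1, the second term of (3) differs from $\sum(1-I_i)\varepsilon_i^2$ by $O(N\gamma^2)$ in mean absolute value.

For the first term, put $e_i=Y_i-\bar m(\mathbf X_i)$. Let $\Delta^{(1)},\Delta^{(2)}$ be the coefficient errors from $B_1,B_2$. With sums over $i\in B_0$, define
$$u_\phi=\frac1N\sum I_ie_i\phi(\mathbf X_i),\qquad u'_\phi=\frac1N\sum I_i(m_1-\bar m)(\mathbf X_i)\phi(\mathbf X_i).$$
The first term of (3), divided by $N$, equals
$$\frac1N\sum I_ie_i^2-\langle\mathbf u,\Delta^{(1)}\rangle-\langle\mathbf u,\Delta^{(2)}\rangle+\langle\mathbf u',\Delta^{(2)}\rangle.\tag{10}$$
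Since $\|m-\bar m\|_\infty\lesssim\gamma$, the leading term differs from $\frac1N\sum I_i\varepsilon_i^2$ by $O(\gamma^2+\gamma N^{-1/2})=O(\gamma^2)$ in mean absolute value.

For a cell $Q$ let $p_Q=\frac1N\sum I_i\mathbf I_{\{\mathbf X_i\in Q\}}$. Then $\sum_Qp_Q\le1$ and $\sum_Qp_Q^2\le M/N$. Split $\mathbf u$ according to $e_i=\varepsilon_i+(m-\bar m)(\mathbf X_i)$. The first part has $O(k)$ coordinates, and its squared Euclidean norm has mean $O(1/N)$. The coordinates of the second part belonging to $Q$ are $O(\gamma p_Q)$. Hence
$$\mathbf E\{\|\mathbf u\|_1\}\lesssim v,\qquad\mathbf E\{\|\mathbf u\|_2\}\lesssim N^{-1/2}+\gamma\sqrt{M/N}.$$
By Lemma 2, given the data up to the end of $B_0$, each coordinate of $\mathbf u'$ belonging to $Q$ has second moment $O(v^2p_Q^2)$. Hence
$$\mathbf E\{\|\mathbf u'\|_1\}\lesssim v,\qquad\mathbf E\{\|\mathbf u'\|_2\}\lesssim v\sqrt{M/N}.$$

The vector $\mathbf u$ is determined before $B_1$, and $\mathbf u'$ before $B_2$. So Lemma 2 bounds the mean absolute values of the three inner products in (10) by a constant times
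$$\delta v+vN^{-1/2}+v^2\sqrt{M/N}.$$
The first two terms are at most $\delta v=\gamma^2$. The ratio of the third to $\delta v$ has order
$$N^{\alpha(1+6\alpha)/(1+4\alpha)-1/2}\sqrt{\ln N}.$$
This is bounded, because $\alpha(1+6\alpha)/(1+4\alpha)\le39/80$ for $\alpha\le3/8$. This proves (5) and the theorem. □

## 3 Lower Bound

The term $\delta v$ in the preceding proof cannot be avoided. Informally, a rule that slightly favours the small peaks of $m$ at resolution $n^{-1/d}$ shifts the mean label by about $\delta$. By directing this shift against the earlier labels, it can conceal a much larger component of $m$.

**Theorem 2.** *Let $0<\kappa<1$. There is $b=b(s,d)$ such that, for all large $n$,*
$$R_n(\kappa)\gtrsim n^{-1/2}+n^{-\rho}(\ln n)^{-b}.$$
*The bound remains valid if $\mathcal P(\kappa)$ is restricted to stationary ergodic processes in which the conditional density of $\mathbf X_i$ given $\mathcal F_{i-1}$ lies between $\kappa$ and $1/\kappa$, and $\varepsilon_i$ is $\mathcal N(0,L^*)$ and independent of $(\mathcal F_{i-1},\mathbf X_i)$.*

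Here $\kappa$ may be arbitrarily close to 1. Theorems 1 and 2 give (1), and show that $R_n(\kappa)=O(n^{-1/2})$ if and only if $s\ge d/\sqrt8$.

*Proof.* We use Le Cam's bound. Suppose that $L^*=a$ under one law of $D_n$, that $L^*=a'$ under all components of a mixture, and that the total variation distance between the law and the mixture is at most $1/2$. Then every estimate has risk at least $|a-a'|/4$ for one of the laws involved.

For the term $n^{-1/2}$, take independent uniform features, $m=0$, and Gaussian errors with variances $1/2$ and $(1+n^{-1/2})/2$. The Kullback–Leibler divergence is at most $1/4$, and Pinsker's inequality applies. The other term rests on the following lemma.

**Lemma 3.** *For large $n$ there are a number $V_n$ with $n^{-\rho}(\ln n)^{-b}\le V_n\le1/2$ and a mixture of laws of $D_n$ with the following properties.*

*(a) In each component, $m\in\mathcal H$, the conditional densities of the features lie in $[\kappa,1/\kappa]$, and $\varepsilon_i$ is $\mathcal N(0,1/2)$ and independent of $(\mathcal F_{i-1},\mathbf X_i)$.*

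*(b) The total variation distance between the mixture and $(\lambda\times\mathcal N(0,1/2+V_n))^n$ tends to zero.*

Thus the feedback cannot be detected: the data look like an i.i.d. sample of pure noise.

Apply the lemma with $10n$ in place of $n$. For each component, concatenate independent copies of the string of $10n$ pairs, and delete the first $U$ pairs, where $U$ is independent and uniform on $\{0,\dots,10n-1\}$. The resulting process is stationary and ergodic. The properties in (a) hold given $U$ and all earlier pairs, and hence also given $\mathcal F_{i-1}$.

With probability at least $9/10$, the first $n$ pairs come from a single string. Their mixture law is therefore within $1/10+o(1)$ of $(\lambda\times\mathcal N(0,1/2+V_{10n}))^n$. Under the latter law, $m=0$ and $L^*=1/2+V_{10n}$. Le Cam's bound gives the theorem.

*Proof of Lemma 3.* Disguising a random regression function as noise is a familiar device [17, 18]. Here the disguise is maintained by rejection sampling, which moves the posterior of $m$ to a prescribed position before each label is drawn. Each move is an instance of the splitting lemma of Aumann and Maschler [2].

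*The prior.* Put $l=\ln n$, $p=2^d$ and $q=l^{-2}$. Let $1/h_0$, and then $1/h$, be the smallest positive integers for which
$$h_0^d\le q^p/n,\qquad h^{2s}\sqrt{nh^d}\le h_0^s/l.$$
In this proof set $\gamma=h^s/l^2$, $\delta=h_0^s/l^2$ and $r=nh^d$. Up to powers of $l$, the numbers $\gamma^2$, $\delta$ and $r$ equal $n^{-\rho}$, $n^{-\alpha}$ and $n^{2\alpha/(1+4\alpha)}$. For large $n$ we have $\delta\le\gamma$, and
$$\gamma^2\sqrt r\le\delta/l^3,\qquad r\gamma^2\le1.\tag{11}$$
We take $V_n=\gamma^2+\delta^2$.

Choose a $C^\infty$ function $\psi$ supported in $(-1,1)^d$ with $\sum_{z\in\mathbf Z^d}\psi(\mathbf x-z)^2=1$. For *coarse* indices $z\in\{0,\dots,1/h\}^d$ and *fine* indices $w\in\{0,\dots,1/h_0\}^d$, put
$$f_z(\mathbf x)=\gamma\psi(\mathbf x/h-z),\qquad g_w(\mathbf x)=\delta\psi(\mathbf x/h_0-w).$$
On each of the two grids, call the $p$ corners of the half-open grid cube containing $\mathbf x$ *active* at $\mathbf x$. The functions with inactive indices vanish at $\mathbf x$, and $\sum f_z^2=\gamma^2$, $\sum g_w^2=\delta^2$. Let
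$$m=\sum_z\theta_zf_z+\sum_w\xi_wg_w$$
with independent coefficients. The $\theta_z$ are standard normal. The $\xi_w$ have the density $\pi$ of a standard normal variable conditioned on $[-l,l]$. If $\max|\theta_z|\le l$, then the Hölder norm of $m$ is $O(1/l)$, so $m\in\mathcal H$ for large $n$.

*The process for fixed coefficients.* Once $\mathbf X_i$ has been chosen, form for the $2p$ active indices
$$Z_{i,z}=\theta_zf_z(\mathbf X_i)+N_{i,z},\qquad Z_{i,w}=\xi_wg_w(\mathbf X_i)+N_{i,w},$$
with fresh independent $\mathcal N(0,1/(4p))$ variables $N_{i,z},N_{i,w}$. Let $Y_i$ be the sum of these $2p$ terms. Then $\varepsilon_i$ is as required in (a).

The rule that chooses the features keeps the numbers
$$\tau_z=\left(1+4p\sum_if_z(\mathbf X_i)^2\right)^{-1},\qquad\bar\theta_z=4p\,\tau_z\sum_if_z(\mathbf X_i)Z_{i,z},\tag{12}$$
where the sums run over the earlier points at which $z$ was active. It also keeps densities $\pi_w$ on $[-l,l]$, initially equal to $\pi$. After the $i$th label, each active $\pi_w(u)$ is multiplied by $\exp(-2p(Z_{i,w}-ug_w(\mathbf X_i))^2)$ and normalized.

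To obtain the next feature, draw a uniform proposal $\mathbf x$ and compute
$$\mu=\sum_zf_z(\mathbf x)\bar\theta_z,\qquad\nu=\sum_zf_z(\mathbf x)^2(1-\tau_z).$$
For each active fine index $w$, let the target $\pi_w'$ be the density of
$$\mathcal N\left(-\mu g_w(\mathbf x)/\delta^2,\ 1+\nu/\delta^2\right)\tag{13}$$
conditioned on $[-l,l]$. Put $\eta=\ln(1/\kappa)/(2p)$, and test these $p$ indices in a fixed order as follows.

1. If $|\ln(\pi_w'/\pi_w)|>\eta$ somewhere on $[-l,l]$, call the test *void* and replace $\pi'_w$ by $\pi_w$.
2. The index passes with probability $q\pi_w'(\xi_w)/\pi_w(\xi_w)$, which is less than 1 for large $n$.
3. If it passes, replace $\pi_w$ by $\pi_w'$. If it fails, replace $\pi_w$ by $(\pi_w-q\pi_w')/(1-q)$, discard $\mathbf x$, and draw a new proposal.

The first proposal at which all $p$ indices pass is the next feature.

Whatever has happened before, a proposal at any point is accepted with probability between $q^pe^{-p\eta}$ and $q^pe^{p\eta}$. Sum over the number of discarded proposals. This shows that the conditional density of the next feature lies between $Se^{-p\eta}$ and $Se^{p\eta}$, where $S$ does not depend on $\mathbf x$. Since the density integrates to 1, it lies in $[e^{-2p\eta},e^{2p\eta}]=[\kappa,1/\kappa]$. By averaging, the same holds given the earlier data only. Thus (a) holds whenever $\max|\theta_z|\le l$.

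*The posterior.* From now on the coefficients are random. The *record* consists of all proposals, test results and variables $Z$ generated so far. Given the earlier record, the law of each new entry depends on at most one coefficient, whose index is determined by that record. Hence the coefficients remain independent given the record.

By induction and Bayes' formula, the posterior of $\theta_z$ is $\mathcal N(\bar\theta_z,\tau_z)$ and that of $\xi_w$ is $\pi_w$. Indeed, given the record, a test is passed with probability $\int q\pi_w'=q$, and step 3 gives the posteriors after the two outcomes. In particular, each proposal is accepted with probability exactly $q^p$, wherever it lies. So $\mathbf X_i$ is uniform and independent of the record up to the $(i-1)$th label.

*Void tests are unlikely.* Let $\Omega$ be the event that, throughout the generation of $D_n$,

- each fine index is active at no more than $1/q=l^2$ proposals;
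- each coarse index is active at no more than $2pr$ features;
- all $\theta_z$, $N_{i,z}$ and $N_{i,w}$ lie in $[-l,l]$;
- all partial sums $\sum_if_z(\mathbf X_i)N_{i,z}$ have absolute value at most $l\gamma\sqrt r$.

Then $\mathbf P\{\Omega^c\}\le e^{-cl^2}$ for large $n$. To see this, note that $\lceil2nq^{-p}\rceil$ proposals suffice except with probability $e^{-cn}$. Among these, the number at which a given fine index is active is binomial with mean at most $3p$. The count for a coarse index is binomial with mean at most $pr$, and $r$ grows like a power of $n$. Chernoff's bound handles these counts, and the Gaussian tail bound handles the third condition. Under the second condition, the martingales in the fourth have conditional variance $O(r\gamma^2)$, so the exponential maximal inequality applies. There are only polynomially many indices.

On $\Omega$, (11) and (12) give $|\bar\theta_z|\lesssim l\gamma\sqrt r$ and $1-\tau_z\lesssim r\gamma^2$. Thus, at every proposal,
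$$|\mu|\lesssim\delta/l^2,\qquad0\le\nu\lesssim\delta^2/l^6.\tag{14}$$
The law (13) therefore has mean $O(l^{-2})$ and variance $1+O(l^{-6})$. It follows that its conditioned density satisfies $|\pi_w'/\pi-1|\le c_1/l$ on $[-l,l]$.

Put $e_w=\sup|\pi_w/\pi-1|$, and suppose that no test has yet been void. Initially $e_w=0$, and after a pass $e_w\le c_1/l$. A label can change $\pi_w$ only directly after a pass of $w$, and it does so by a factor $1+O(\delta l^2)$. Afterwards $e_w\le2c_1/l$. A failure replaces $e_w$ by at most $(e_w+qc_1/l)/(1-q)$, that is, it multiplies $e_w+c_1/l$ by at most $1/(1-q)$. There are at most $1/q$ failures of $w$, so
$$e_w\le(1-q)^{-1/q}\,3c_1/l\le12c_1/l.$$
At the next test, therefore, $\pi_w'/\pi_w=1+O(1/l)$, and for large $n$ this test is not void. By induction, no test is void on $\Omega$.

*The law of the labels.* Consider the record at the moment when $\mathbf X_i$ is accepted. Let $E_i$ be the event that at this proposal no test was void, $|\mu|\le\delta$ and $\nu\le\delta^2$. It is determined by that record, and it contains $\Omega$ for large $n$.

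Given the record, the coarse part of $m(\mathbf X_i)$ is $\mathcal N(\mu,\gamma^2-\nu)$. On $E_i$, the active fine coefficients have the laws (13), up to a truncation error of $e^{-cl^2}$ in total variation. Without truncation the fine part would be $\mathcal N(-\mu,\delta^2+\nu)$, and the two parts are independent. Hence on $E_i$ the conditional law of $Y_i$ is within $pe^{-cl^2}$ of
$$\mathcal N(0,\ 1/2+\gamma^2+\delta^2).$$

By convexity, the expected total variation distance between this law and the conditional law of $Y_i$ given $(\mathcal F_{i-1},\mathbf X_i)$ is $O(e^{-cl^2})$. The conditional law of $\mathbf X_i$ is exactly $\lambda$. Summing over $i$ bounds the distance in (b) by $O(ne^{-cl^2})$. Finally, condition the prior on $\max|\theta_z|\le l$, which changes the mixture by $o(1)$. This proves Lemma 3 and the theorem. □

## 4 Feedback Without Exploration

For $\kappa=0$ the advantage over regression estimation disappears, even if the sampling rule is known.

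**Theorem 3.** *For every $s>0$ and all large $n$,*
$$R_n(0)\asymp n^{-1/2}+n^{-2s/(d+2s)}.$$
*The lower bound $n^{-2s/(d+2s)}$ holds for a single known rule, depending on $n$, under which each feature is a function of the earlier labels. For $d\ge2$ it also holds, up to a factor $(\ln n)^{-2}$, with Gaussian errors of constant variance.*

*Proof.* By Kolmogorov and Tikhomirov [10], $\mathcal H$ has a $\beta$-net $\mathcal G$ in the supremum norm with $\ln|\mathcal G|\lesssim\beta^{-d/s}$. Lemma 1 with $\chi_i=1$ and $\beta=n^{-s/(d+2s)}$ gives the upper bound. The lower bound $n^{-1/2}$ follows from Theorem 2.

For the other term, put $1/h=\lceil n^{1/(d+2s)}\rceil$ and partition the unit cube into cubes of side $h$. The rule visits them in turn, each at most $r=\lceil nh^d\rceil$ times. Let $\chi$ be a $C^\infty$ function with values in $[0,1]$, supported in $(0,1)^d$ and equal to 1 on $[1/3,2/3]^d$. On a cube with local coordinates $\mathbf z\in[0,1)^d$, let
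$$m=\gamma\chi(\mathbf z)\cos(6\pi z_1-\omega),\qquad\gamma=ch^s.$$
The phases $\omega$ of the different cubes are independent and uniform on $[0,2\pi)$. For small $c$ we have $m\in\mathcal H$, $\gamma\le1/2$ and $r\gamma^2\le1$. Let $Y_i\in\{-1,1\}$ have conditional mean $m(\mathbf X_i)$. Then (i) holds by Hoeffding's lemma, and
$$L_n^*=1-\frac1n\sum_{i=1}^nm(\mathbf X_i)^2.$$

Consider the segment $1/3\le z_1\le2/3$, $z_2=\dots=z_d=1/2$ in the current cube. There the posterior mean of $m$ has the form $A\cos6\pi z_1+A'\sin6\pi z_1$, so it has a zero. Let $\mathbf X_i$ be the first zero. Under the prior, the labels are then independent fair signs. So $D_n$ has exactly the law that it has under the same rule when $m=0$, in which case $L_n^*=1$. For any estimate, the triangle inequality shows that its risk at $m=0$ and its Bayes risk sum to at least $\frac1n\sum_i\mathbf E\{m(\mathbf X_i)^2\}$.

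It remains to bound this average from below. The posterior density of the current phase, with respect to the uniform law, is
$$F(\omega)=\prod_j(1+Y_jm_\omega(\mathbf X_j)),$$
where the product runs over the earlier visits to the cube. No normalization is needed, since the posterior mean vanished at each of these points. Because the labels are fair signs,
$$\mathbf E\left\{\int F^2\frac{d\omega}{2\pi}\right\}\le(1+\gamma^2)^r\le e.$$
Given $\mathbf X_i$, the phases for which $|m_\omega(\mathbf X_i)|\le\gamma/12$ have uniform measure at most $1/12$. By the Cauchy–Schwarz inequality,
$$\mathbf P\{|m(\mathbf X_i)|\le\gamma/12\}\le\sqrt{e/12}<1/2.$$
Hence $\mathbf E\{m(\mathbf X_i)^2\}\gtrsim\gamma^2\asymp n^{-2s/(d+2s)}$.

For the last assertion, let the errors be $\mathcal N(0,1/2)$, and on each cube put
$$m=\gamma\chi(\mathbf z)\langle\theta,\mathbf u\rangle,\qquad\mathbf u=6(z_1-1/2,\ z_2-1/2),\qquad\gamma=h^s/\ln n,$$
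with independent standard normal vectors $\theta\in\mathbf R^2$. Then $m\in\mathcal H$ with probability tending to 1. As long as the chosen points satisfy $\|\mathbf u\|\le1$, the posterior covariance $\Sigma$ of $\theta$ has eigenvalues at least $(1+2r\gamma^2)^{-1}\ge1/2$. So the rule can choose a point with $\chi(\mathbf z)=1$ and $\|\mathbf u\|\le1$ such that $\mathbf u$ is orthogonal to the posterior mean and $\mathbf u^T\Sigma\mathbf u=1/2$.

Under the prior the labels are then i.i.d. $\mathcal N(0,(1+\gamma^2)/2)$, exactly as for $m=0$ and $L^*=(1+\gamma^2)/2$. Condition the prior on $m\in\mathcal H$ and apply Le Cam's bound. □
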